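# TWO-WAY QUERY SEQUENCING NEEDS Ω(n log n) ALGEBRAIC STEPS EVEN AFTER SORTING

Claude

*Autonomous unpublished manuscript*

Suppose that the head of a linear storage device must scan $n$ given intervals of a file, one at a time, and may stop wherever it finishes. We want the order that minimizes its travel, when each interval may be scanned either way, or when each has a prescribed direction, forward or backward. For the first problem Kollias, Manolopoulos and Papadimitriou stated an $O(n\log n)$ bound, and they left the second open. We show that in the algebraic computation tree model both have complexity $\Theta(n\log n)$, even if the endpoints are integers given in sorted order, and even for randomized algorithms that never err. In contrast, linear expected time suffices after sorting if the final position of the head is prescribed. In the same model, the proof yields tight lower bounds for offline insertions into a minimum spanning tree and for the max+sum spanning tree problem.

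*Keywords*: Analysis of algorithms, batched disk queries, lower bounds, minimum spanning trees

## 1. Introduction

Ordering a batch of queries on a tape or a disk is one of the few traveling salesman problems that can be solved about as fast as sorting. Kollias, Manolopoulos and Papadimitriou [13] treat it by sorting the endpoints of the queries and then patching subtours, in $O(n\log n)$ time altogether. The sorting cannot be avoided, since an optimum order of short, well-separated queries is their sorted order. An index may well deliver the endpoints sorted, however, and it is natural to expect that the remaining work is nearly linear. We show that, once queries can be scanned backward, it is not. The cause is a feature of the problem that looks harmless: the head does not have to return.

The problem is the following. Query $q_i$, $i=1,\dots,n$, has integer endpoints $1\le L_i<R_i$, and it is answered by an uninterrupted scan from one endpoint to the other. Different queries may share endpoints. The head starts at location 0 and stops after the last query. The *cost* of an order is the distance traveled outside the scans. In the *two-way problem* we choose the direction of each scan. In the *directed problem*, which is the open problem of [13], each query is marked forward or backward.

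Table 1
A directed batch

| Query | $L_i$ | $R_i$ | Direction |
|---|---|---|---|
| $q_1$ | 1 | 100 | forward |
| $q_2$ | 40 | 41 | forward |
| $q_3$ | 70 | 75 | backward |

In Table 1, for instance, the best order is $q_1,q_3,q_2$. It costs $1+25+30=56$ and leaves the head in the middle of the file. Any order that ends at the rightmost endpoint costs at least 143.

We assume throughout that the input is *sorted*: the distinct endpoints are listed as $x_1<\dots<x_\nu$, and each query is a pair of indices into this list. These pairs, with the directions if there are any, form the *pattern* of the batch. An algorithm may be designed for a single pattern, and is charged only for its work on the locations. It may add, subtract, multiply, divide, test signs and toss coins. It may not round locations, inspect their bits or use them as addresses.

Earlier work has concentrated on closed tours. The directed problem with return is the stacker crane problem on a line, a case of the problem of Gilmore and Gomory [10]. Atallah and Kosaraju [1] reduced it to one minimum spanning tree computation, and Frederickson [9] gave the converse reduction. Chen, Shi and Xu [7] extended the upper bound to tracks of any fixed topology. These problems therefore take linear expected time after sorting [12].

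A free final position leads instead to a sequence of minimum spanning trees, which Eppstein's offline algorithm [8] computes in logarithmic time per change. For *online* insertions, Bicsi and Budău [3] note that a structure which only compares weights can be made to sort, and so needs logarithmic amortized time. That does not suffice here, because our changes are fixed in advance and only one optimum is reported. We know of no earlier superlinear lower bound for the sorted sequencing problems, or for offline insertions.

Our proof has three parts. By counting walks among the spanning trees of a complete graph, we find one sequence of $O(n)$ insertions under which the edges can leave the minimum spanning tree in $n^{\Omega(n)}$ different orders. We then lay this sequence out as a batch, so that moving the final position of the head performs the insertions. Finally, we count connected components by Ben-Or's method [2]. The set that the algorithm must recognize is convex, so the method does not apply to it directly. We show that removing a ball from this set cuts off one corner for each of the orders.

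## 2. The algorithm

We first express the optimum by spanning trees, following [1,10]. Let $x_0=0$. The $g$th *gap* is the interval $[x_{g-1},x_g]$, of length $\ell_g$. Let $a_g$ be the number of forward queries that cover it minus the number of backward ones. In the two-way problem, assign the directions arbitrarily for this purpose.

Let $c(x_j)$ be the least cost when the head must finally move to $x_j$, this move being charged too. The optimum of the batch is $\min_{1\le j\le\nu}c(x_j)$. For a given $j$, put $b_g=1$ if $g\le j$ and $b_g=0$ otherwise, and define
$$
\mu_g=\begin{cases}|a_g-b_g|&\text{in the directed problem,}\\ (a_g-b_g)\bmod 2&\text{in the two-way problem.}\end{cases}
$$
Call gap $g$ *forced* if $\mu_g>0$, and let $F(x_j)=\sum_g\mu_g\ell_g$. The graph $H(x_j)$ has vertices $x_0,\dots,x_\nu$ and an edge for each query and each gap. Queries and forced gaps have weight 0, and every other gap has its length as weight. We write $\operatorname{mst}$ for the weight of a minimum spanning tree.

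**Lemma 1.** $c(x_j)=F(x_j)+2\operatorname{mst}(H(x_j))$.

**Proof.** A route from $x_0$ to $x_j$ crosses gap $g$ exactly $b_g$ more times rightward than leftward. Hence it crosses the gap at least $\mu_g$ times outside the scans, and an even number of times if $\mu_g=0$. The queries and the gaps so crossed connect all vertices. The unforced gaps among them thus have total length at least $\operatorname{mst}(H(x_j))$, and each is crossed at least twice. This gives one inequality.

For the other, take the queries, $\mu_g$ copies of each gap $g$, and two opposite copies of each unforced gap in a minimum spanning tree. In the directed problem, orient the $\mu_g$ copies rightward if $b_g>a_g$ and leftward otherwise. The resulting graph is connected. Its net number of crossings of gap $g$ is $b_g$ (modulo 2, in the two-way problem). Its degrees are therefore those required for an Euler trail from $x_0$ to $x_j$, and this trail is a route of the stated cost. □

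Given the tree, the order can be read off in linear time. In the directed problem, keep one copy of every forced gap as a separate edge, which preserves connectivity, and concatenate the other copies into maximal runs. There are $O(n)$ runs, because the sequence $a_g-b_g$ has total variation $O(n)$.

When $j$ increases by one, only one term of $F$ and one weight of $H$ change. For a graph with $O(n)$ edges and $O(n)$ weight changes known in advance, Eppstein [8] finds the successive minimum spanning trees in $O(n\log n)$ total time. A single tree takes $O(n)$ expected time by an algorithm that never errs [12], or $O(n\alpha(n))$ deterministic time [6], where $\alpha$ is the inverse Ackermann function. These known results give the following.

**Theorem 2.** *The two-way and directed problems can be solved in $O(n\log n)$ time. With sorted input and a prescribed final position, they can be solved in $O(n)$ expected time, and in $O(n\alpha(n))$ deterministic time.*

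We have derived the first bound afresh because the final position needs more care than it receives in [13]. As we read the procedure there, on the first two queries of Table 1 it patches $q_2$ into the initial move, at distance 39, and not at location 100, at distance 59. The resulting order costs 80, whereas $q_1,q_2$ costs 61. Theorem 2 shows that the time bounds stated in [13] are nevertheless correct.

## 3. The construction

Let $k\ge4$ be a perfect square, let $r\ge1$, and put $m=r+k-1$. An *insertion sequence* is a list of edges $e_1,\dots,e_{m+k-1}$ on the vertices $1,\dots,k$, in which the first $k-1$ edges form a spanning tree, and so do the last $k-1$. Parallel edges are allowed. For $0\le t\le m$, let $G_t$ consist of the first $k-1+t$ edges. Thus $f_t=e_{k-1+t}$ is the edge inserted at step $t$.

A permutation $\sigma$ of $1,\dots,m$ is an *eviction order* if, starting from $T_0=G_0$, for every $t=1,\dots,m$ the edge $e_{\sigma(t)}$ belongs to $T_{t-1}$ and
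$$T_t=T_{t-1}+f_t-e_{\sigma(t)}$$
is a spanning tree.

**Lemma 3.** *Some insertion sequence has at least $(\sqrt k/3)^r$ eviction orders.*

**Proof.** We first recall the distribution of the distance between two given vertices in a uniformly random spanning tree of the complete graph $K_k$ [14]. There are $(k-2)(k-3)\cdots(k-d)$ paths with $d$ edges between them, and each lies in $(d+1)k^{k-d-2}$ of the $k^{k-2}$ trees. Put $\theta_d=\prod_{i=2}^d(1-i/k)$. The distance equals $d$ with probability $\theta_d(d+1)/k=\theta_d-\theta_{d+1}$, so it is at least $d$ with probability $\theta_d$. For $1\le d\le\sqrt k$,
$$\theta_d\ \ge\ 1-\frac{d^2+d-2}{2k}\ \ge\ 1-\frac{2d^2}{3k}\ \ge\ \frac13 .$$
The mean distance is therefore at least $\sqrt k/3$.

A *move* from a spanning tree $T$ of $K_k$ is a pair $(f,e)$, where $f$ is an edge of $K_k$ and $e$ lies on the path of $T$ between the ends of $f$. It leads to the tree $T-e+f$. We allow $e=f\in T$. Let $A_{T,T'}$ be the number of moves leading from $T$ to $T'$. An off-diagonal entry is 1 if the two trees differ by one exchange and 0 otherwise, so $A$ is symmetric. The sum of row $T$ is the sum of all pairwise distances in $T$. Thus the average row sum is at least $\binom k2\sqrt k/3$.

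The Blakley–Roy inequality [4] states that $u^{\mathsf T}A^ru\ge(u^{\mathsf T}Au)^r$ for a nonnegative symmetric matrix $A$ and a nonnegative unit vector $u$. Taking $u$ constant, we see that the number of sequences of $r$ successive moves, from all starting trees together, is at least
$$k^{k-2}\binom k2^{r}\left(\frac{\sqrt k}{3}\right)^{r}.$$
Hence at least $(\sqrt k/3)^r$ of them share the same starting tree $T_0$ and the same edges $f_1,\dots,f_r$.

Our insertion sequence consists of $T_0$, then $f_1,\dots,f_r$, and then an arbitrary spanning tree, with repeated edges regarded as distinct parallel copies. Each of the move sequences determines $\sigma(1),\dots,\sigma(r)$, and different ones determine different values. The order can always be completed. Indeed, when an edge of the last tree is inserted, the cycle that it closes contains an edge outside the last tree, and we evict such an edge. After $m$ steps, all of $e_1,\dots,e_m$ have been evicted. □

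Fix such a sequence, and let $M$ be its number of eviction orders. For $w$ in the box $X=[1,m+2]^m$, give $e_i$ weight $w_i$ if $i\le m$, and weight 1 otherwise. Let $W$ be the total weight of all edges, and $w(G_t)$ that of $G_t$. Define
$$D_t(w)=w(G_t)-\operatorname{mst}(G_t),\qquad y_t=m+2-t,\qquad Y_t=y_1+\dots+y_t .$$
In particular $D_0=Y_0=0$. We shall make the sequencing algorithm recognize the closed set
$$Q=\{w\in X:\ D_t(w)\le Y_t\ \text{ for } t=1,\dots,m\}.$$

For an eviction order $\sigma$, let $w^\sigma$ be the point with $w^\sigma_{\sigma(t)}=y_t$. All these points have the same squared Euclidean norm $\rho=\sum_t y_t^2$. Let $C_\sigma$ be the cube $\|w-w^\sigma\|_\infty\le1/3$. The cubes are disjoint and lie in $X$. With $\sigma$ understood, we use the affine coordinates
$$\Delta_t=\sum_{s\le t}\bigl(y_s-w_{\sigma(s)}\bigr),\qquad t=1,\dots,m,$$
whose origin is $w^\sigma$, and we put $\Delta_0=0$.

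**Lemma 4.** *A point $w\in C_\sigma$ lies in $Q$ if and only if all $\Delta_t\ge0$. Every point of $Q$ on the boundary of $C_\sigma$ satisfies $\|w\|^2\le\rho-2/9$.*

**Proof.** In $C_\sigma$ we have $w_{\sigma(1)}>\dots>w_{\sigma(m)}>1$. The edge $e_{\sigma(s)}$ lies on the cycle of $T_{s-1}+f_s$. The other edges of this cycle are evicted later or never, and so they are lighter. Thus $e_{\sigma(s)}$ is in no minimum spanning tree of $G_t$ for $t\ge s$. It follows that $T_t$ is the minimum spanning tree of $G_t$, and that $Y_t-D_t(w)=\Delta_t$. This proves the first claim.

Now let $w\in Q\cap C_\sigma$, and put $\delta_t=y_t-w_{\sigma(t)}=\Delta_t-\Delta_{t-1}$. Summation by parts, together with $|\delta_t|\le\Delta_t+\Delta_{t-1}$, gives
$$\sum_t y_t\delta_t=\sum_{t<m}\Delta_t+2\Delta_m\ \ge\ \frac12\sum_t|\delta_t| .$$
Since $|\delta_t|\le1/3$, we obtain
$$\|w\|^2=\rho-2\sum_t y_t\delta_t+\sum_t\delta_t^2\ \le\ \rho-\frac23\sum_t|\delta_t| .$$
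On the boundary of the cube some $|\delta_t|$ equals $1/3$. □

We next turn $w\in X$ into a batch, allowing real locations for the moment. Let $B=2(m+k)(m+2)$, so that $B>2W$ and $B>y_t$. Let $u_t,v_t$ be the ends of $f_t$. Some endpoints will carry a *label*, which is either one of the vertices $1,\dots,k$ or one of $m$ new symbols $\pi_1,\dots,\pi_m$. From left to right, the endpoints are as follows.

1. For $t=1,\dots,m$ there is a *block* of four points $p_{t,0},p_{t,1},p_{t,2},p_{t,3}$, at successive distances $B$. It is followed by a gap of length $3B-2y_t$, called the $t$th *link*, which ends at $p_{t+1,0}$. We start at $p_{1,0}=1$ and finish at $p_{m+1,0}$. The point $p_{t,1}$ has label $u_t$, and $p_{t,2}$ has label $\pi_t$. In addition, $p_{1,0}$ has label $u_1$.

2. For each edge $e_i$ there follows a gap of length $B$, and then a *light gap* whose length is the weight of $e_i$. If $e_i\in G_0$, the two ends of the light gap are labeled by the ends of $e_i$. If $e_i=f_t$, they are labeled $\pi_t$ and $v_t$.

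There are three kinds of queries:

- one forward query $[p_{1,0},p_{m+1,0}]$;
- a backward query $[p_{t,0},p_{t,3}]$ for each block;
- for every label, and every two successive occurrences of it, one forward and one backward query between these two points.

For the two-way problem we erase the directions. At most $6m+1$ points are labeled, so there are at most $14m$ queries. The pattern does not depend on $w$. The locations are affine functions of $w$ with integer coefficients, and they can be computed in $O(m)$ steps.

**Lemma 5.** *Let $F_0=1+3Bm-2Y_m$. In both problems, the optimum of this batch is*
$$F_0+2W+2\min_{0\le t\le m}\bigl(Y_t-D_t(w)\bigr).$$
*In particular, it equals $F_0+2W$ if and only if $w\in Q$.*

**Proof.** We have $a_g=1$ on the links and $a_g=0$ elsewhere. In both problems, therefore, the forced gaps are the links to the right of the final position and the other gaps to its left, each with $\mu_g=1$. Thus $F(p_{1,0})=F_0$. Moving the final position rightward across a link decreases $F$ by the length of the link, and moving it across any other gap increases $F$ by the length of that gap. Hence
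$$F(p_{t+1,0})=F_0+2Y_t\qquad(0\le t\le m),$$
while $F\ge F_0+B$ at every other endpoint.

Consider $H(p_{t+1,0})$, and contract its edges of weight 0. The queries of the third kind identify all points with the same label. Each block $s\le t$ collapses to a point, and this identifies $\pi_s$ with $u_s$. The points $p_{s,0}$ and $p_{s,3}$ of the blocks $s>t$ are joined to $p_{m+1,0}$ by backward queries and forced links. That point is joined to $p_{1,0}$, and so is $x_0$. All these points are therefore absorbed into the vertex $u_1$. There are no other edges of weight 0.

The remaining vertices are $1,\dots,k$ and the $\pi_s$ with $s>t$. On them the light gaps form the graph $G_t$, together with a pendant edge $\pi_sv_s$ of the same weight as $f_s$ for each $s>t$. This graph is connected. Every other remaining gap has length at least $B$, and is too heavy to be used. Consequently
$$\operatorname{mst}(H(p_{t+1,0}))=\operatorname{mst}(G_t)+W-w(G_t)=W-D_t(w).$$
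By Lemma 1, $c(p_{t+1,0})=F_0+2W+2(Y_t-D_t(w))$. Every other endpoint has cost at least $F_0+B>F_0+2W=c(p_{1,0})$. □

## 4. The lower bound

We use two models. In a *computation tree*, each internal node performs one operation $+,-,\times,/$ on inputs, real constants or earlier results, or branches on the sign of such a value, or tosses a coin. The leaves carry the answers, such as an order of the queries with their directions. The tree is *error-free* on a set of inputs if, on these inputs, it never divides by zero and never reaches a wrong answer. A *linear decision tree* is a finite tree whose internal nodes toss coins or branch on the signs of arbitrary affine functions of the input.

Since locations are integers, we require correctness only on integer inputs. Call $(w,\lambda)$ *admissible* if $w\in X$, $\lambda$ is a positive integer, and $\lambda w$ is integral. We pass from integers to reals by scaling, an idea taken from Yao [16]. We also need Ben-Or's theorem [2] (see also [5]): a subset of $\mathbb R^m$ recognized on all real inputs by a computation tree of height $h$ without coins has $2^{O(h+m)}$ connected components.

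**Lemma 6.** *Suppose that a computation tree with input $(w,\lambda)$ decides whether $w\in Q$ and is error-free on admissible inputs. If every admissible input has some computation of length at most $h$, then $M\le2^{O(h+m)}$.*

**Proof.** We may assume that there are no divisions, since carrying numerators and denominators separately changes $h$ by a constant factor. Each test is then the sign of a polynomial $\phi(w,\lambda)$. Delete the tests of the zero polynomial, and consider the finitely many remaining tests within depth $h$. For each, let $d(\phi)$ be its degree in $\lambda$, and let $\phi^*(w)\not\equiv0$ be the coefficient of $\lambda^{d(\phi)}$.

For every eviction order $\sigma$, the interior points of $C_\sigma$ with all $\Delta_t>0$ and with $\|w\|^2>\rho-1/9$ form a nonempty open set. By Lemma 4 it is contained in $Q$. Choose in it a rational point $z^\sigma$ at which no $\phi^*$ vanishes. Choose $\eta>0$ with $|\phi^*(z^\sigma)|>2\eta$ for all $\phi$ and $\sigma$. Finally, choose a common denominator $\Lambda$ of all the $z^\sigma$, so large that
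$$\bigl|\Lambda^{-d(\phi)}\phi(w,\Lambda)-\phi^*(w)\bigr|<\eta\qquad\text{for all }\phi\text{ and all }w\in X. \tag{1}$$

Let $P$ be an accepting path of length at most $h$ on which each test $\phi$ has a nonzero outcome $s_\phi=\pm1$. Define $S_P$ to be the set of $w\in X$ such that
$$\|w\|^2\ge\rho-\tfrac19\qquad\text{and}\qquad s_\phi\,\Lambda^{-d(\phi)}\phi(w,\Lambda)\ge\eta\ \text{ for every test on }P .$$
The input $(z^\sigma,\Lambda)$ is admissible and has an accepting computation of length at most $h$. By (1) and the choice of $\eta$, it follows that each $z^\sigma$ belongs to some $S_P$.

We claim that $S_P\subseteq Q$. If $w\in S_P$, then (1) gives $s_\phi\phi^*(w)>0$ for all tests on $P$. The same holds for every rational $w'\in X$ close enough to $w$. For a large enough common denominator $\lambda$ of $w'$, the admissible input $(w',\lambda)$ can therefore follow $P$. Hence $w'\in Q$. As $Q$ is closed, $w\in Q$.

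By Lemma 4, then, $S_P$ meets the boundary of no cube $C_\sigma$. Distinct points $z^\sigma$ of $S_P$ thus lie in distinct connected components. Membership in $S_P$ can be decided for all real $w$ in $O(h+m)$ steps, by repeating the arithmetic of $P$ with $\lambda=\Lambda$ and checking the defining inequalities. By Ben-Or's theorem, $S_P$ contains at most $2^{O(h+m)}$ of the points $z^\sigma$. There are at most $3^h$ paths $P$. □

For linear tests we can also allow errors. The idea of perturbing a vertex at widely separated scales and reversing one perturbation is borrowed from lower bounds for randomized decision trees [11].

**Lemma 7.** *Suppose that a linear decision tree with input $(\lambda w,\lambda)$ makes at most $h$ tests on any path, and decides whether $w\in Q$ with error probability at most $1/3$ for each admissible $(w,\lambda)$. Then $M\le2^{O(h+m)}m^{m/10}$.*

**Proof.** By taking the majority of a constant number of runs, we obtain a tree with $h'=O(h)$ tests per path and error probability at most $1/22$. Each test has the form $\lambda\phi(w)+\text{const}$, with $\phi$ affine. We may assume that $\phi\not\equiv0$.

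Let $\varepsilon>0$ be a small rational. For each $\sigma$, let $z^{\sigma,0}\in C_\sigma$ be the point with $\Delta_s=\varepsilon^{m+1-s}$ for $s=1,\dots,m$. For $1\le t\le m$, obtain $z^{\sigma,t}$ from it by negating $\Delta_t$. By Lemma 4, $z^{\sigma,0}\in Q$ and $z^{\sigma,t}\notin Q$.

Write $\phi=\gamma_0+\sum_s\gamma_s\Delta_s$. If $\varepsilon$ is small enough, then for all $\phi$ and $\sigma$ the sign of $\phi$ at these points is that of the first nonzero term among $\gamma_0,\gamma_m\Delta_m,\dots,\gamma_1\Delta_1$. Fix a common denominator $\lambda$ of all the points, so large that each test returns this sign.

Call $\sigma$ *good* if $z^{\sigma,0}$ is accepted and at most $m/10$ of the points $z^{\sigma,t}$, $t\ge1$, are accepted. By Markov's inequality, $\sigma$ fails to be good with probability at most $1/22+10/22=1/2$. We can therefore fix the coins so that at least $M/2$ orders are good.

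Let $\sigma$ be good, let $P$ be the path of $z^{\sigma,0}$, and let $I$ be the set of $t$ for which $z^{\sigma,t}$ is rejected. For each $t\in I$, some test $\phi_t$ on $P$ changes sign when $\Delta_t$ is negated. This means that $\phi_t=\sum_{1\le s\le t}\gamma_s\Delta_s$ with $\gamma_t\ne0$. The equations
$$\phi_t(w)=0\quad(t\in I),\qquad w_{\sigma(t)}=y_t\quad(t\notin I)$$
form a nonsingular triangular homogeneous system in $\Delta_1,\dots,\Delta_m$, since those of the second kind read $\Delta_t=\Delta_{t-1}$. Their only solution is $w^\sigma$. Hence $\sigma$ is determined by $P$, a subset of the tests on $P$, the set $I$, and the values $\sigma(t)$ for $t\notin I$. This gives $M/2\le3^{h'}2^{h'}2^m m^{m/10}$. □

**Theorem 8.** *There is a constant $\kappa>0$ such that, for every sufficiently large $n$, some pattern with at most $n$ queries has the following properties, in both the two-way and the directed problem with a free final position.*

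(a) *Every computation tree that finds an optimum order, and is error-free on sorted integer inputs with this pattern, has such an input on which every computation takes at least $\kappa n\log n$ steps.*

(b) *Every linear decision tree that finds an optimum order with probability at least $2/3$ on each such input makes at least $\kappa n\log n$ tests in the worst case.*

**Proof.** Let $k$ be the largest perfect square with $28k\le n$, and take $r=k$. Then $m=2k-1=\Theta(n)$, and the batch of Section 3 has at most $n$ queries. By Lemma 3,
$$\log M\ \ge\ \tfrac14\,m\log m-O(m).$$

Given an admissible $(w,\lambda)$, multiply all locations of the batch by $\lambda$. They become sorted integers, and we run the supposed tree on them. At a leaf, the cost of the reported order is a sum of at most $n$ distances between locations. Since their left-to-right order is known, this cost is a fixed linear function of the locations. Accept if it equals $\lambda(F_0+2W)$.

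By Lemma 5, this decides whether $w\in Q$ whenever the reported order is optimum. It adds $O(n)$ steps to a computation tree, and one test to a linear decision tree. Part (a) now follows from Lemma 6. Part (b) follows from Lemma 7, because $1/4>1/10$. □

Part (a) bounds the expected time of randomized algorithms that never err. Together with Theorem 2, it shows that for such algorithms on sorted input, freeing the final position raises the complexity from $O(n)$ to $\Theta(n\log n)$.

The same lemmas apply to two spanning tree problems. In the *max+sum* problem every edge has a price and a weight, and we minimize, over all spanning trees, the largest price plus the total weight. Punnen and Nair [15] solve it in $O(|E|\log|V|)$ time. The next theorem matches this bound, and also Eppstein's bound [8] of $O(\log|V|)$ per offline change.

**Theorem 9.** *Let $k$ be a sufficiently large perfect square and let $r\ge k$. There is a fixed sequence of $r+2k-2$ edges on $k$ vertices, parallel edges being allowed, for which a computation tree that is error-free on nonnegative integer inputs needs $\Omega(r\log k)$ steps for each of the following tasks:*

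(a) *computing the minimum spanning tree weights of all the connected spanning prefixes $G_t$;*

(b) *computing the max+sum optimum, even if the prices are nondecreasing along the sequence.*

**Proof.** Use the sequence of Lemma 3. Since $m\le2r$, Lemma 6 shows that deciding whether $w\in Q$ takes $\Omega(r\log k)$ steps. It remains to decide this from either answer in $O(m)$ further steps. As before, all data are multiplied by $\lambda$ to make them integral. For (a), use the definition of $Q$.

For (b), put
$$\beta_t=\min_{t\le s\le m}\bigl(Y_s+W-w(G_s)\bigr).$$
Give price $\beta_0$ to the edges of $G_0$, and price $\beta_t$ to $f_t$. These prices are nonnegative, nondecreasing, and computable in $O(m)$ steps. The max+sum optimum is $\min_t(\beta_t+\operatorname{mst}(G_t))$. Since $\operatorname{mst}(G_t)$ is nonincreasing in $t$, this equals $W+\min_s(Y_s-D_s(w))$, which is $W$ exactly when $w\in Q$. □

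Our batches rely on backward scans, so Theorem 8 says nothing about the case in which all queries are answered forward. Nor does it cover algorithms that work on the bits of the locations, or Monte Carlo algorithms with nonlinear tests. We close with a combinatorial question. Lemma 3 obtains its sequence by averaging; can one describe explicitly a sequence of $O(k)$ insertions with $k^{\Omega(k)}$ eviction orders?
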